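# A note on the error growth of the MAOR method in the maximum norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cvetković (J. Comput. Appl. Math. 103 (1999) 281–285) found a parameter area in which the MAOR method contracts the maximum norm for two-cyclic strictly diagonally dominant matrices. If such a matrix is Hermitian with unit diagonal, the method converges in a much larger area. We determine how much the error can grow there. Fix the dominance bounds and any parameters that give convergence for the whole Hermitian class. Then the largest amplification of the error for matrices of order $n$ is $n^{\beta+o(1)}$, with an explicit exponent $0\le\beta<1/2$. For the MSOR method we find the amplification up to constant factors. It is bounded up to a curve through two corners of Cvetković's area, and has the order $n^{\beta}/\sqrt{\log n}$, with $\beta>0$, beyond that curve. The lower bounds are attained by sparse Stieltjes matrices.

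*AMS classification:* 65F10

*Keywords:* Linear systems; Iterative methods; Diagonal dominance; Transient growth

## 1. Introduction

We consider a linear system $Ax=b$ of order $n$, in which

$$A=\begin{bmatrix}D_1&-H\\-K&D_2\end{bmatrix}\tag{1}$$

and the blocks $D_1,D_2$ are diagonal and invertible.

Hadjidimos et al. [4] introduced the MAOR method for such systems by adding a third parameter to Young's MSOR method [11]. For strictly diagonally dominant (SDD) matrices, Song [9] gave a convergence area and Cvetković [1] enlarged it. Her proof shows that every step reduces the maximum norm of the error by a factor that does not depend on $n$.

The natural place to look for a further improvement is the Hermitian positive definite case. There the MSOR method converges whenever both parameters lie in $(0,2)$, and its behaviour in norms of Euclidean type has been studied in detail [5, 6, 11]. For unit diagonal, these estimates pass to the maximum norm with the loss of a factor $\sqrt n$.

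Here we find the true loss. For the class defined below, with unit diagonal, Theorem 5 gives the exact exponent of $n$ for every parameter choice that is convergent on the whole class. Theorem 6 gives the exact order for the MSOR method. For example, when $\ell u=8/9$, the SOR method with Young's parameter $\omega=3/2$ has spectral radius $1/2$, but its worst amplification of the error has the order $n^{1/4}/\sqrt{\log n}$.

**Definition 1.** Let $0<\ell,u<1$. The class $\mathcal H$ consists of the Hermitian matrices (1), of all orders, that have positive diagonal and satisfy

$$\|D_1^{-1}H\|_\infty\le u,\qquad \|D_2^{-1}K\|_\infty\le \ell .$$

For $A\in\mathcal H$ we put $N(A)=\sum_i a_{ii}/\min_i a_{ii}$.

These matrices are SDD and positive definite, and $N(A)=n$ if the diagonal is constant. The letters $c,C$ denote positive constants. They may depend on $\ell,u$ and the parameters of the method, but not on the matrix, its order or the iteration index. The symbol $\asymp$ means equality up to such constants.

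## 2. MAOR method

Write $D=\operatorname{diag}(D_1,D_2)$ and $D^{-1}A=I-L-U$, with $L$ strictly lower and $U$ strictly upper triangular. For real $\omega_1,\omega_2,\gamma$ with $\omega_1\omega_2\ne0$, one MAOR step multiplies the error by

$$\mathscr L=(I-\gamma L)^{-1}\bigl(I-\Omega+(\omega_2-\gamma)L+\omega_1U\bigr),\qquad \Omega=\operatorname{diag}(\omega_1I,\omega_2I).$$

The choice $\gamma=\omega_2$ gives MSOR, and $\gamma=\omega_1=\omega_2$ gives SOR. We shall estimate

$$\Gamma(A)=\sup_{k\ge0}\|\mathscr L^k\|_\infty,\qquad 
\Gamma_n=\sup\{\Gamma(A):A\in\mathcal H\text{ has order }n,\ D=I\},\quad n\ge2 .$$

For $A\in\mathcal H$ let

$$J=\frac Uu+\frac L\ell=\begin{bmatrix}0&J_{12}\\J_{21}&0\end{bmatrix}.$$

Then $\|J\|_\infty\le1$ and $\operatorname{diag}(uD_1,\ell D_2)J$ is Hermitian. Hence the spectrum of $J$ lies in $[-1,1]$. For $\lambda\in\mathbb C$ put

$$a_i=\lambda+\omega_i-1,\qquad b_1=\omega_1u,\qquad b_2=(\gamma\lambda+\omega_2-\gamma)\ell,\qquad F(\lambda)=\frac{a_1a_2}{b_1b_2},$$

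$$T=(I-\gamma L)(\lambda I-\mathscr L)=\begin{bmatrix}a_1I&-b_1J_{12}\\-b_2J_{21}&a_2I\end{bmatrix},\qquad 
\widetilde T=\begin{bmatrix}a_2I&b_1J_{12}\\b_2J_{21}&a_1I\end{bmatrix}.$$

Multiplication gives $T\widetilde T=a_1a_2I-b_1b_2J^2$, which is the matrix form of the eigenvalue relation of [4]. Thus

$$(\lambda I-\mathscr L)^{-1}=\frac{\widetilde T}{a_1a_2}\Bigl(I-\frac{J^2}{F(\lambda)}\Bigr)^{-1}(I-\gamma L).\tag{2}$$

We call the parameters *admissible* if, for each $\tau\in[0,1]$, both roots of the quadratic $a_1a_2-\tau b_1b_2$ satisfy $|\lambda|<1$. This is equivalent to convergence for all $A\in\mathcal H$. Sufficiency follows from (2). For necessity, take the matrices of order two with $D_1=1/u$, $D_2=1/\ell$ and $H=K=\sqrt\tau$.

## 3. Growth properties

For $z\notin[-1,1]$ let $g(z)=\operatorname{Re}\zeta$, where $\cosh\zeta=z$ and $\operatorname{Re}\zeta>0$. Our exponents come from the even function

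$$\alpha(\mu)=\frac12\Bigl(1-\inf_{t>0}\frac{g(\mu\cosh t)}{t}\Bigr),\qquad \mu\in\mathbb C\setminus[-1,1].\tag{3}$$

For $2<p<\infty$ we also define

$$Q_p(z)=\frac{z+\bar z|z|^{p-2}}{1+|z|^p},\qquad \Lambda_p=\{\tau Q_p(z):0\le\tau\le1,\ |z|\le1\}.$$

**Lemma 2.**

(a) *The function $\alpha$ is continuous and vanishes for $|\mu|\ge1$. For $|\mu|<1$ we have $0<\alpha(\mu)<1/2$, and the infimum in* (3) *is attained.*

(b) *A point $\mu\notin[-1,1]$ belongs to $\Lambda_p$ if and only if $\alpha(\mu)\ge1/p$. In the case of equality it is a boundary point.*

(c) *The set $\Lambda_p$ is compact and convex. Each supporting line meets it in one point, and this point equals $Q_p(z)$ for exactly one $z$ with $|z|\le1$.*

**Proof.** The quotient in (3) is positive and tends to $\infty$ as $t\to0$. Also

$$g(\mu\cosh t)=t+\log|\mu|+o(1),\qquad t\to\infty .$$

If $|\mu|\ge1$, the inequality $|\cosh\zeta|\le\cosh\operatorname{Re}\zeta$ gives $g(\mu\cosh t)\ge t$. These facts prove (a), except for continuity.

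Put $s=1-2/p$. For $t\ge0$,

$$Q_p(e^{-2t/p+i\theta})=\frac{\cosh(st+i\theta)}{\cosh t}.$$

So the compact set $\Lambda_p$ is the union of the filled ellipses $E_t$, $t\ge0$, centred at $0$, with real and imaginary semi-axes

$$\frac{\cosh st}{\cosh t},\qquad \frac{\sinh st}{\cosh t}.\tag{4}$$

Here $E_0=[-1,1]$. A point $\mu\notin[-1,1]$ lies in $E_t$ exactly when $g(\mu\cosh t)\le st$. This gives the first assertion of (b). If $\mu$ is an interior point of $\Lambda_p$, then $(1+\varepsilon)\mu\in E_t$ for some $\varepsilon,t>0$. Then $g(\mu\cosh t)<st$, so $\alpha(\mu)>1/p$. This proves (b).

By (3), $\alpha$ is lower semicontinuous. By (b), the sets $\{\alpha\ge1/p\}$ are relatively closed, so it is also upper semicontinuous.

To prove (c), fix $\varphi\in\mathbb R$ and let $h>0$ be the maximum of $\operatorname{Re}(e^{-i\varphi}Q_p(z))$ on $|z|\le1$. For fixed $t$, the maximum over $\theta$ is

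$$\frac{(\cos^2\varphi+\sinh^2st)^{1/2}}{\cosh t}.$$

When positive, it is attained at only one $\theta$ modulo $2\pi$. Now $\sinh^2st$ is a strictly concave function of $y=\sinh^2t$, because its derivative $s\sinh 2st/\sinh 2t$ is strictly decreasing. Hence the nonpositive function $\cos^2\varphi+\sinh^2st-h^2(1+y)$ has only one zero, and the maximizing $z$ is unique.

Thus every supporting line of the convex hull of $\Lambda_p$ meets $\Lambda_p$, and therefore the hull, in a single point. It follows that $\Lambda_p$ contains the boundary of its hull. Since it is star-shaped about $0$, it equals its hull. □

The next lemma is the main upper estimate. Part (a) is a numerical range argument. Part (b) treats the limiting exponent, where that argument alone gives no bound.

**Lemma 3.** *Let $J$ have zero diagonal and $\|J\|_\infty\le1$. Suppose that $\kappa_iJ_{ij}=\kappa_j\overline{J_{ji}}$ for some numbers $\kappa_i\ge1$, and put $\kappa=\sum_i\kappa_i$. Let $\mathcal K\subset\mathbb C\setminus[-1,1]$ be compact and let $\mu\in\mathcal K$.*

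(a) *If $\max_{\mathcal K}\alpha<\delta<1/2$, then $\|(\mu I-J)^{-1}\|_\infty\le C(\mathcal K,\delta)\,\kappa^{\delta}$.*

(b) *If $\mathcal K$ lies in the open unit disc, then $\|(\mu I-J)^{-1}\|_\infty\le C(\mathcal K)\,\kappa^{\alpha(\mu)}$.*

**Proof.** The spectrum of $J$ lies in $[-1,1]$. Let $(\mu I-J)x=f$ with $\|f\|_\infty=1$, and put

$$\xi=\|x\|_\infty=|x_{i_0}|,\qquad S_r=\sum_i\kappa_i|x_i|^r .$$

Write $\kappa_iJ_{ij}=w_{ij}\varepsilon_{ij}$, where $w_{ij}=w_{ji}\ge0$, $|\varepsilon_{ij}|=1$ and $\varepsilon_{ji}=\bar\varepsilon_{ij}$. Add an index $0$ with

$$x_0=0,\qquad \varepsilon_{i0}=1,\qquad w_{i0}=\kappa_i-\sum_{j\ge1}w_{ij}\ge0 .$$

Call $e=\{i,j\}$ an edge if $w_{ij}>0$ and $x_i,x_j$ are not both zero. Name its ends so that $|x_i|\ge|x_j|$, with $i=i_0$ whenever $i_0\in e$. Put

$$z_e=\varepsilon_{ij}x_j/x_i,\qquad m_e(r)=w_{ij}(|x_i|^r+|x_j|^r).$$

Then $|z_e|\le1$. For $r>2$, grouping the terms by edges gives

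$$\sum_em_e(r)=S_r,\qquad \sum_i\kappa_i(Jx)_i\bar x_i|x_i|^{r-2}=\sum_em_e(r)Q_r(z_e).$$

Multiply the $i$th equation of the system by $\kappa_i\bar x_i|x_i|^{r-2}$ and sum. We obtain

$$\Bigl|\sum_em_e(r)\bigl(\mu-Q_r(z_e)\bigr)\Bigr|\le S_{r-1}.\tag{5}$$

(a) Take $r=1/\delta$. By Lemma 2, the convex set $\Lambda_r$ has a positive distance $c$ from $\mathcal K$. So (5) and Hölder's inequality yield $cS_r\le S_{r-1}\le\kappa^{1/r}S_r^{1-1/r}$. Therefore

$$\xi^r\le S_r\le c^{-r}\kappa .\tag{6}$$

(b) Let $p=p(\mu)=1/\alpha(\mu)$. Covering $\mathcal K$ by finitely many compact pieces, we may assume that one number $r>2$ satisfies $p-1\le r<p$ on all of $\mathcal K$. By (6),

$$S_{p-1}\le\kappa+S_r\le C\kappa .$$

Since $\mu$ is a boundary point of the convex set $\Lambda_p$, there is an angle $\varphi$ such that

$$\Psi(z):=\operatorname{Re}\bigl[e^{-i\varphi}(\mu-Q_p(z))\bigr]\ge0\qquad(|z|\le1).\tag{7}$$

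Now (5), with exponent $p$, gives $\sum_em_e(p)\Psi(z_e)\le C\kappa$. We keep only the edges $e=\{i_0,j\}$. Let $\nu$ be the probability measure that assigns mass $w_{i_0j}/\kappa_{i_0}$ to $z_e$ for each of these edges. Then

$$\int\Psi\,d\nu\le\frac{C\kappa}{\xi^p},\qquad \Bigl|\mu-\int z\,d\nu\Bigr|\le\frac1\xi .\tag{8}$$

The second inequality comes from the $i_0$th equation of the system.

We claim that the sum of the two left-hand sides in (8) is at least some $c(\mathcal K)>0$. Consider all triples $(\mu,e^{i\varphi},\nu)$ such that $\mu\in\mathcal K$, condition (7) holds, and $\nu$ is a probability measure on the closed unit disc. With the weak topology on measures, they form a compact set on which this sum is continuous. It is therefore enough to show that the sum never vanishes.

By Lemma 2(c), $\Psi$ has exactly one zero $z_*$, and $Q_p(z_*)=\mu$. If the sum vanished, then $\nu$ would be concentrated at $z_*$ and $\mu=z_*$. But $Q_p(\mu)=\mu$ means $\mu|\mu|^p=\bar\mu|\mu|^{p-2}$, which is impossible for $0<|\mu|<1$. The claim follows.

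Consequently $c\le C\kappa\xi^{-p}+\xi^{-1}$, and hence $\xi\le C\kappa^{1/p}$. □

For the matrix $J$ of Section 2 we take as $\kappa_i$ the diagonal entries of $\operatorname{diag}(uD_1,\ell D_2)$, divided by the smallest of them. Then $\kappa\le CN(A)$.

### 3.1. Hermitian SDD matrices

Let the parameters be admissible. By compactness there is $\vartheta_0\in(0,1)$ such that $a_1a_2\ne0$ and $F(\lambda)\notin[0,1]$ for $|\lambda|\ge\vartheta_0$. For these $\lambda$ we put

$$\hat\alpha(\lambda)=\alpha\bigl(\sqrt{F(\lambda)}\bigr),\qquad\text{and we define}\qquad \beta=\max_{|\lambda|=1}\hat\alpha(\lambda).\tag{9}$$

At a pole of $F$ we set $\hat\alpha=0$. By Lemma 2, $\hat\alpha$ is continuous and $0\le\beta<1/2$. Moreover,

$$\beta>0\iff\min_{|\lambda|=1}|F(\lambda)|<1 .$$

We first construct the matrices that give the lower bound.

**Lemma 4.** *Let the parameters be admissible and let $\beta>0$. For each $n\ge2$ there is a real matrix $A\in\mathcal H$ of order $n$ such that*

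$$\Gamma(A)\ge c\,n^\beta/\sqrt{\log n}.$$

*It has unit diagonal, nonpositive off-diagonal entries and at most $C$ nonzero entries in each row.*

**Proof.** Choose $\theta_0\in\mathbb R$ with $\hat\alpha(e^{i\theta_0})=\beta$. Let $\mathcal D$ be a small closed complex disc centred at $\theta_0$. For $\theta\in\mathcal D$ and $\lambda=e^{i\theta}$ we may assume that $a_1a_2b_1b_2\ne0$, and that $\mu(\theta)=\sqrt{F(\lambda)}$ is analytic and nonreal.

Let $t>0$ attain the infimum in (3) for $\mu(\theta_0)$. Choose an analytic function $\zeta$ on $\mathcal D$ with

$$\cosh\zeta(\theta)=\mu(\theta)\cosh t,\qquad \operatorname{Re}\zeta(\theta)>0 .$$

By (3) and (9),

$$\operatorname{Re}\zeta(\theta)\ge(1-2\beta)t\quad\text{for real }\theta\in\mathcal D,\text{ with equality at }\theta_0.\tag{10}$$

*Step 1: the matrix.* Put $d=e^{2t}$. Let $R$ be an odd positive integer, and let $B\ge1$ be a constant to be fixed in Step 2. Set $u_j=u$ for even $j$ and $u_j=\ell$ for odd $j$, and define

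$$n_j=\Bigl\lceil\frac{Bd^j}{u_j}\Bigr\rceil,\qquad W_j=\frac{Bd^{j+1}}{1+d}.$$

Then $u_jn_j=Bd^j(1+\varepsilon_j)$ with $0\le\varepsilon_j\le d^{-j}/B$.

For $0\le j\le R$, let the layer $V_j$ consist of the $n_j$ intervals of the uniform partition of $[0,1]$. The index set of $A$ is the disjoint union of the layers. The even layers form the first block and the odd layers the second. The diagonal entries are $1$. For $v\in V_j$ and $v'\in V_{j+1}$ we put

$$a_{vv'}=a_{v'v}=-W_j\,\operatorname{length}(v\cap v'),$$

and all other entries are zero.

In a row belonging to $V_j$, the moduli of the off-diagonal entries add up to at most

$$(W_{j-1}+W_j)/n_j=Bd^j/n_j\le u_j .$$

Hence $A\in\mathcal H$. The ratios $n_{j\pm1}/n_j$ are bounded, so each row has boundedly many nonzero entries. The order of $A$ is $\asymp d^R$.

*Step 2: one component of the resolvent.* Let $f$ be the indicator vector of $V_R$. Vectors that are constant on each layer form a subspace invariant under $L$ and $U$. If $x$ has the value $x_j$ on $V_j$, then

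$$(Jx)_j=\frac{x_{j-1}+dx_{j+1}}{(1+d)(1+\varepsilon_j)},\qquad x_{-1}=x_{R+1}=0 .$$

The substitution $x_j=e^{-jt}y_j$ turns $(\mu I-J)x=f$ into

$$2(1+\varepsilon_j)(\cosh\zeta)\,y_j-y_{j-1}-y_{j+1}=2(1+\varepsilon_R)(\cosh t)\,e^{Rt}\delta_{jR}.$$

Let $\Delta$ be the determinant of this system. Cramer's rule gives

$$x_0=2(1+\varepsilon_R)(\cosh t)\,e^{Rt}/\Delta .$$

Let $P$ be the adjacency matrix of the path $0,1,\dots,R$. Then

$$\Delta=\frac{\sinh((R+2)\zeta)}{\sinh\zeta}\,\det(I+X),\qquad X=2(\cosh\zeta)\operatorname{diag}(\varepsilon_j)\bigl(2(\cosh\zeta)I-P\bigr)^{-1}.$$

Since $P$ is real symmetric, the trace norm of $X$ is at most

$$\frac{|\mu|}{|\operatorname{Im}\mu|}\sum_j\varepsilon_j\le\frac{|\mu|}{|\operatorname{Im}\mu|}\cdot\frac{d}{B(d-1)}.$$

Fix $B$, independently of $R$, so that this is at most $1/3$ on $\mathcal D$. Then $|\det(I+X)-1|\le e^{1/3}-1<1/2$.

Multiply the first block of $x$ by $1/b_2$ and the second by $\mu/a_2$. Because $a_1a_2=\mu^2b_1b_2$, the resulting vector is $T^{-1}f$. Since $R$ is odd, $Lf=0$, and therefore $T^{-1}f=(\lambda I-\mathscr L)^{-1}f$. So the value of $(e^{i\theta}I-\mathscr L)^{-1}f$ on $V_0$ is

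$$G(\theta)=x_0/b_2=\Phi_R(\theta)\,e^{R(t-\zeta(\theta))},\qquad\theta\in\mathcal D,\tag{11}$$

where $\Phi_R$ is analytic and $c\le|\Phi_R|\le C$, uniformly in $R$. In particular, (10) gives $|G(\theta_0)|\ge c\,d^{R\beta}$.

*Step 3: the powers.* Let $g_k$ be the value of $\mathscr L^kf$ on $V_0$. Then $|g_k|\le\Gamma(A)$, and for real $\theta$ we have the absolutely convergent expansion

$$G(\theta)=\sum_{k\ge0}g_ke^{-i(k+1)\theta}.$$

By (10), $\zeta'(\theta_0)=i\tau$ with $\tau$ real. Let $k_0$ be an integer nearest to $R\tau$, and put $h=\varepsilon/\sqrt R$. Apply Taylor's formula to $\zeta$ and Cauchy's estimate to $\Phi_R'$. For real $\theta$ with $|\theta-\theta_0|\le h$, (11) gives

$$\frac{G(\theta)e^{ik_0(\theta-\theta_0)}}{G(\theta_0)}=1+O(h+Rh^2).$$

Fix $\varepsilon>0$, independently of $R$, so small that the error term has modulus at most $1/2$.

Let $\chi$ be the $2\pi$-periodic extension of $\max\{0,1-|\theta-\theta_0|/h\}$. Its integral over a period is $h$. The triangle function centred at $0$ has nonnegative Fourier coefficients with sum $1$, so the moduli of the Fourier coefficients of $\chi$ add up to $1$. Therefore

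$$\sup_k|g_k|\ \ge\ \Bigl|\frac1{2\pi}\int_{\theta_0-h}^{\theta_0+h}G(\theta)e^{ik_0\theta}\chi(\theta)\,d\theta\Bigr|\ \ge\ \frac h{4\pi}|G(\theta_0)|\ \ge\ \frac{c\,d^{R\beta}}{\sqrt R}.$$

For large $n$, take the largest odd $R$ for which the order does not exceed $n$, and add an identity block to reach order $n$. Then $d^R\asymp n$, which gives the assertion. For the finitely many remaining $n$, take $A=I$ and decrease $c$. □

**Theorem 5.** *Let the parameters be admissible, and let $\beta$ be given by* (9).

(a) *For every $\varepsilon>0$ there are $C$ and $\vartheta<1$ such that*

$$\|\mathscr L^k\|_\infty\le C\,N(A)^{\beta+\varepsilon}\vartheta^k\qquad(A\in\mathcal H,\ k\ge0).$$

*If $\min_{|\lambda|=1}|F(\lambda)|>1$, the factor $N(A)^{\beta+\varepsilon}$ can be omitted.*

(b) *If $\beta>0$, then $c\,n^\beta/\sqrt{\log n}\le\Gamma_n\le Cn^\beta$.*

(c) *Suppose that $\beta>0$ and that, for some finite nonempty subset $Z$ of the unit circle,*

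$$\hat\alpha(\lambda)\le\beta-c\operatorname{dist}(\lambda,Z)^2\qquad(|\lambda|=1).\tag{12}$$

*Then $\Gamma_n\asymp n^\beta/\sqrt{\log n}$.*

*In all cases $\Gamma_n=n^{\beta+o(1)}$. The upper bounds in* (b) *and* (c) *hold for $\Gamma(A)$, for every $A\in\mathcal H$, with $N(A)$ in place of $n$.*

**Proof.** Write $N=N(A)$. For $\vartheta_0\le\vartheta\le1$, Cauchy's formula and (2) give

$$\|\mathscr L^k\|_\infty\le C\vartheta^k\int_0^{2\pi}\bigl\|\bigl(I-J^2/F(\vartheta e^{i\theta})\bigr)^{-1}\bigr\|_\infty\,d\theta .\tag{13}$$

Where $|F|>1$, the Neumann series bounds the integrand by $(1-1/|F|)^{-1}$. Taking $\vartheta<1$ close to $1$, we obtain the last assertion of (a).

In particular, the integrand is at most $2$ where $|F|\ge2$. Where $|F|\le2$, the points $\pm\mu=\pm\sqrt F$ lie in a compact subset of $\mathbb C\setminus[-1,1]$, and

$$(I-J^2/F)^{-1}=\frac\mu2\bigl[(\mu I-J)^{-1}+(\mu I+J)^{-1}\bigr].$$

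To prove the rest of (a), we may assume $\beta+\varepsilon<1/2$. Choose $\vartheta<1$ so that $\hat\alpha<\beta+\varepsilon$ on $|\lambda|=\vartheta$, and apply Lemma 3(a).

Now let $\beta>0$ and take $\vartheta=1$. Where $\hat\alpha\ge\beta/3$ we use Lemma 3(b). Where $\hat\alpha\le\beta/3$ and $|F|\le2$ we use Lemma 3(a) with $\delta=\beta/2$. Then (13) gives

$$\Gamma(A)\le CN^{\beta/2}+C\int_0^{2\pi}N^{\hat\alpha(e^{i\theta})}\,d\theta .$$

The integral is at most $2\pi N^\beta$. Under (12) it is at most

$$CN^\beta\int_{\mathbb R}e^{-c\theta^2\log N}\,d\theta\le CN^\beta/\sqrt{\log N}.$$

The lower bounds follow from Lemma 4. For $\beta=0$, the relation $\Gamma_n=n^{o(1)}$ follows from (a) and $\Gamma_n\ge1$. □

### 3.2. MSOR method

For $0\le s<1$ let

$$M(s)=\max_{t\ge0}\frac{\sinh st}{\cosh t}.$$

This function is continuous, convex and strictly increasing, and it maps $[0,1)$ onto itself.

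**Theorem 6.** *Let $0<\omega_1,\omega_2<2$ and $\gamma=\omega_2$, and put*

$$\eta=\sqrt{\frac{(2-\omega_1)(2-\omega_2)}{\ell u\,\omega_1\omega_2}}.$$

*If $\eta\ge1$, then $\Gamma(A)\le C$ for all $A\in\mathcal H$. If $\eta<1$, then*

$$\Gamma_n\asymp\frac{n^\beta}{\sqrt{\log n}},$$

*where $\beta\in(0,1/2)$ is the unique solution of $M(1-2\beta)=\eta$.*

**Proof.** Put $q=\ell u$. For $\tau\in[0,1]$, the real monic quadratic $a_1a_2-\tau q\omega_1\omega_2\lambda$ is positive at $\lambda=\pm1$, and its constant term has modulus less than $1$. So the parameters are admissible.

Let $\lambda=e^{2i\psi}$ and $\rho_i=(2-\omega_i)/\omega_i$. Then

$$\mu^2=F(\lambda)=q^{-1}(\cos\psi+i\rho_1\sin\psi)(\cos\psi+i\rho_2\sin\psi).$$

Hence $\operatorname{Re}F=q^{-1}\cos^2\psi-\eta^2\sin^2\psi$, and the Cauchy–Schwarz inequality gives $|F|\ge q^{-1}\cos^2\psi+\eta^2\sin^2\psi$. It follows that

$$(\operatorname{Re}\mu)^2\ge q^{-1}\cos^2\psi,\qquad(\operatorname{Im}\mu)^2\ge\eta^2\sin^2\psi .\tag{14}$$

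*Case $\eta>1$.* Here $|F|>1$ on the unit circle, and Theorem 5(a) applies.

*Case $\eta=1$.* Since $q<1$, we have $\omega_1+\omega_2>2$. In the variable $z=-1/\lambda$,

$$Y(z):=-\frac1F=\frac{q\omega_1\omega_2\,z}{(1-(\omega_1-1)z)(1-(\omega_2-1)z)}=\sum_{j\ge1}Y_jz^j .$$

The coefficients $Y_j$ are nonnegative because $(\omega_1-1)+(\omega_2-1)>0$. Their sum is $\eta^{-2}=1$. The coefficients $r_k$ of $1/(1-Y)$ satisfy $r_0=1$ and $r_k=\sum_{j=1}^kY_jr_{k-j}$, so $r_k\le1$. Therefore every Taylor coefficient of

$$(I-J^2/F)^{-1}=\sum_{j\ge0}(-J^2)^jY(z)^j$$

has maximum norm at most $1$. The factor $\widetilde T/(a_1a_2)$ in (2) has absolutely summable Taylor coefficients in $z$, uniformly in $A$. Up to sign, $\mathscr L^k$ is the coefficient of $z^{k+1}$ in (2). Hence $\Gamma(A)\le C$.

*Case $\eta<1$.* Define $s_0$ by $M(s_0)=\eta$. At $\lambda=-1$ we have $\mu=\pm i\eta$. By (4), $i\eta\in\Lambda_p$ exactly when $\eta\le M(1-2/p)$. Thus Lemma 2(b) gives $\hat\alpha(-1)=(1-s_0)/2$.

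For any $\lambda$ on the unit circle put $s=1-2\hat\alpha(\lambda)$. If $s<1$, then $\mu$ lies in one of the ellipses (4), whose semi-axes are at most $1$ and $M(s)$. So (14) implies

$$\frac{\cos^2\psi}{q}+\frac{\eta^2\sin^2\psi}{M(s)^2}\le1 .$$

In particular $\sin\psi\ne0$, and

$$\frac{\eta^2}{M(s)^2}\le1-(q^{-1}-1)\cot^2\psi\le1-(q^{-1}-1)\cos^2\psi .$$

Consequently $M(s)-M(s_0)\ge c\cos^2\psi$. The convex function $M$ is Lipschitz on $[s_0,(1+s_0)/2]$, so $s-s_0\ge c\cos^2\psi$ if $s\le(1+s_0)/2$. After decreasing $c$, this also holds for all larger $s$, including $s=1$.

Since $|\lambda+1|=2|\cos\psi|$, we conclude that $\beta=(1-s_0)/2$ and that (12) holds with $Z=\{-1\}$. Theorem 5(c) completes the proof. □

**Comments and remarks.** In the area of Theorem 3 from [1] one has $\|\mathscr L\|_\infty<1$, and so $\Gamma_n=1$. The MSOR part of that area has the corners

$$(\omega_1,\omega_2)=\Bigl(\frac2{1+u},\frac2{1+\ell}\Bigr)\qquad\text{and}\qquad(\omega_1,\omega_2)=\Bigl(1,\frac2{1+\ell u}\Bigr).$$

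At both of them $\eta=1$. If either parameter is increased from one of these points, however slightly, the error can grow like a power of $n$. This happens for sparse Stieltjes matrices with unit diagonal, whose eigenvalues lie in the fixed interval $[1-\sqrt{\ell u},1+\sqrt{\ell u}]$. So symmetry, the sign pattern and good conditioning together do not allow an error bound independent of $n$ past these corners. On the other hand, Theorem 5 replaces the factor $\sqrt n$ by a smaller power for all admissible parameters, and this exponent cannot be lowered.

For the SOR method with Young's parameter $\omega=2/(1+\sqrt{1-\ell u})$ we have $\eta^2=(1-\ell u)/(\ell u)$. Thus $\Gamma_n$ is bounded if and only if $\ell u\le1/2$, and $\beta\to1/2$ as $\ell u\to1$. For $\ell u=8/9$ we get $\omega=3/2$ and $\eta=1/\sqrt8$. Since

$$M(1/2)=\max_{y\ge0}\frac y{1+2y^2}=\frac1{\sqrt8},$$

the exponent is $\beta=1/4$, as stated in the Introduction. If $\ell=u$, we may adjoin the block $\left[\begin{smallmatrix}1&-u\\-u&1\end{smallmatrix}\right]$ to the matrices of Lemma 4. Then $\omega$ is the optimal parameter for each of these matrices individually.

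Two finer questions remain open when $\gamma\ne\omega_2$. If $\beta>0$ and (12) fails, our bounds differ by a factor $\sqrt{\log n}$. If $\min_{|\lambda|=1}|F|=1$, we have proved only $\Gamma_n=n^{o(1)}$.

Several ingredients come from earlier work. The use of resolvents to estimate transient growth is standard [10]. Inequality (5) follows the two-point approach to the $L^p$ numerical range of symmetric $L^\infty$-contractions; see [3, 7], where it leads to a sector. The ellipses (4) are known as the $\ell^p$ spectra of random walks on homogeneous trees [2], and they suggested the layers in Lemma 4. The number $M(1-2/p)$ also occurs in the study of the numerical index of real $\ell^p$ spaces [8]. To our knowledge, the estimate at the limiting exponent in Lemma 3(b), the lower bound in Lemma 4 and the resulting orders of growth are new.

## References

[1] Lj. Cvetković, A note on the convergence of the MAOR method, J. Comput. Appl. Math. 103 (1999) 281–285.

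[2] A. Figà-Talamanca, M.A. Picardello, Harmonic Analysis on Free Groups, Marcel Dekker, New York, 1983.

[3] M. Haase, P.C. Kunstmann, H. Vogt, On the numerical range of generators of symmetric $L_\infty$-contractive semigroups, arXiv:1603.08862, 2016.

[4] A. Hadjidimos, A. Psimarni, A.K. Yeyios, On the convergence of the modified accelerated overrelaxation (MAOR) method, Appl. Numer. Math. 10 (1992) 115–127.

[5] A. Hadjidimos, P. Stratis, Minimization of the spectral norm of the SOR operator in a mixed case, Electron. Trans. Numer. Anal. 28 (2007) 78–94.

[6] D.R. Kincaid, Norms of the successive overrelaxation method, Math. Comp. 26 (1972) 345–357.

[7] V.A. Liskevich, M.A. Perelmuter, Analyticity of submarkovian semigroups, Proc. Amer. Math. Soc. 123 (1995) 1097–1104.

[8] M. Martín, J. Merí, A note on the numerical index of the $L_p$ space of dimension two, Linear Multilinear Algebra 57 (2009) 201–204.

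[9] Y. Song, On the convergence of the MAOR method, J. Comput. Appl. Math. 79 (1997) 299–317.

[10] L.N. Trefethen, M. Embree, Spectra and Pseudospectra, Princeton University Press, Princeton, NJ, 2005.

[11] D.M. Young, Iterative Solution of Large Linear Systems, Academic Press, New York, 1971.
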